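# The minimax rate of uncoupled last-iterate convergence in matrix games with bandit feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two players repeatedly play an unknown zero-sum matrix game with $K$ actions in total, each seeing only its own action and the realized loss. Fiegel et al. (2026) obtained a last-iterate rate of $\tilde O(t^{-1/4})$ for this problem, which has been regarded as optimal. We give an uncoupled algorithm whose exploitability gap is $\tilde O(K/\sqrt t)$ at every round, with high probability and without shared randomness. The known $\Omega(t^{-1/4})$ bound does not apply to players who remember their own actions. We also show that the linear dependence on $K$ cannot be improved. This determines the minimax rate in both $t$ and $K$, up to logarithmic factors.

## 1 Introduction

In a zero-sum matrix game, a minimax policy secures the value of the game against every opponent. When the matrix is unknown, such policies can be learned through repeated play. Under bandit feedback, two no-regret learners reach an exploitability gap of $\tilde O(\sqrt{K/t})$ after $t$ rounds, where $K$ is the total number of actions (Freund and Schapire, 1999; Auer et al., 2002).

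That guarantee concerns the average of the past policies. Last-iterate convergence asks the policies actually played to be near-optimal at every round. This restricts exploration, because all the data must be collected close to an equilibrium.

For uncoupled players, who do not see each other's actions, the high-probability rate was improved from $t^{-1/8}$ (Cai et al., 2023) to $t^{-1/5}$ (Cai et al., 2025), and then to $t^{-1/4}$ by Fiegel et al. (2026) using the log-barrier. Zhang (2026) evaluates this last bound as $\tilde O(K^2t^{-1/4})$. When the opponent's actions are observed, Hait et al. (2026) obtained $\tilde O(K^2/\sqrt t)$, and Zhang (2026) the optimal $\tilde O(\sqrt{K/t})$.

The difference between the two exponents has been attributed to the $\Omega(t^{-1/4})$ lower bound of Fiegel et al. (2025). As Remark 2.1 explains, that bound concerns a more restrictive model. We show that hiding the opponent's actions costs nothing in the exponent of $t$, and costs a factor $\sqrt K$ in the rate.

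**Main contributions:**

- We propose Algorithm 1, which is uncoupled and guarantees a gap of $\tilde O(K/\sqrt t)$ at all rounds (Theorem 5.1). No constant depends on the game. The main ingredient is a long step along the log-barrier path, which halves the gap using $\tilde O(K)$ noisy measurements, all taken near equilibrium.
- We prove that no uncoupled algorithm improves this guarantee by more than logarithmic factors (Theorem 7.1). This holds even with a shared random seed and arbitrary signalling through play.

## 2 Problem formulation

**Zero-sum matrix game:** The min-player has $A$ actions, the max-player has $B$ actions, and $K=A+B$. A pair $(a,b)$ produces a loss in $[0,1]$, drawn from a fixed unknown law with mean $L_{ab}$. The exploitability gap of a profile $w=(\mu,\nu)\in W:=\Delta_A\times\Delta_B$ is
$$\mathrm{EG}(w)=\max_b\,(L^\top\mu)_b-\min_a\,(L\nu)_a .$$

**Uncoupled learning with bandit feedback:** At round $t$, the players choose $w^t=(\mu^t,\nu^t)$. Actions $a^t\sim\mu^t$ and $b^t\sim\nu^t$ are drawn independently with fresh randomness, and both players observe the resulting loss $\ell^t$.

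The policy $\mu^t$ depends only on $(a^s,\ell^s)_{s<t}$ and a private seed. Likewise, $\nu^t$ depends only on $(b^s,\ell^s)_{s<t}$ and another private seed. The players know $K$, the round number and a confidence level $\delta\in(0,1)$.

**Remark 2.1.** Theorem 5.1 of Fiegel et al. (2025) assumes that $b^t$ is never observed. Its argument counts the information carried by $(a^t,\ell^t)$ given $\nu^t$. This is all the information available if no policy depends on past actions of the max-player. However, a max-player that uses its own past actions, as importance-sampling methods do, makes $\nu^t$ itself informative about the game. Our upper bound shows that their lower bound cannot extend to such players.

**Notation:** A vector of $\mathbb R^K$ has two *blocks*, one for each player. Products, quotients, exponentials and inequalities of vectors are coordinatewise. We write $\|\cdot\|$ for the Euclidean and operator norms, and $e_i$ for the basis vectors.

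## 3 Characterization as a complementarity problem

Let $F(w)=(L\nu,\ \mathbf 1-L^\top\mu)$ be the pseudo-gradient. Its linear part $S$ is skew-symmetric, with $\|S\|\le K$. It has the unbiased importance-sampling estimate
$$\hat F^t=\Big(\frac{\ell^t}{\mu^t_{a^t}}e_{a^t},\ \frac{1-\ell^t}{\nu^t_{b^t}}e_{b^t}\Big).$$

Let $G$ be the space of vectors that are constant on each block. A *slack* of $w$ is any $s\in F(w)+G$. Given a level $\tau>0$ and a scale $d\in(0,1/K]^K$, set $D=\mathrm{Diag}(d)$ and
$$\mathcal M=\big\{(D^{-1}w,\ Ds/\tau)\ :\ w\in\mathrm{aff}\,W,\ s\in F(w)+G\big\}.$$

Let $\mathcal T=(DG)^\perp$, let $\Pi$ be the orthogonal projection onto $\mathcal T$, and let $J=\Pi DSD\Pi/\tau$, viewed as an operator on $\mathcal T$. The projection $\Pi$ is block-diagonal. The operator $J$ is skew-symmetric with zero diagonal blocks, and $\|J\|\le 1/(K\tau)$.

**Property 3.1.** *Let $(\bar x,\bar y)\in\mathcal M$.*

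1. *The pair $(\bar x+u,\bar y+v)$ lies in $\mathcal M$ if and only if $u\in\mathcal T$ and $\Pi v=Ju$. These conditions imply $\langle u,v\rangle=0$.*
2. *If $(x,y)\in\mathcal M$ and $x,y\ge0$, then $Dx\in W$ and $\mathrm{EG}(Dx)\le\tau\langle x,y\rangle$.*

The first item follows from the definitions and skew-symmetry. For the second, a non-negative slack $s$ of $w$ gives $\mathrm{EG}(w)=\max_{w'\in W}\langle s,w-w'\rangle\le\langle s,w\rangle$.

The equilibrium regularized by $\tau$ times the log-barrier is the positive point of $\mathcal M$ with $xy=\mathbf 1$. These points form the central path of interior-point methods (Kojima et al., 1989). We maintain only a loose substitute for such a point.

**Definition 3.2.** A pair $(d,\bar x)$ with $d\in(0,1/K]^K$ is an **anchor** at level $\tau$ if $\bar x\ge\mathbf 1$, $\|\bar x\|_1\le8K$, and $(\bar x,\bar y)\in\mathcal M$ for some $\bar y\in[1,2]^K$.

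Each player will know its blocks of $d$ and $\bar x$, but not of $\bar y$. If $w^0$ is the uniform profile, then $(\mathbf 1/K,\,Kw^0)$ is an anchor at level $1/K$, with $\bar y=F(w^0)+\mathbf 1$.

## 4 Intuition of the approach

An anchor has gap $O(K\tau)$. To obtain the rate $K/\sqrt t$, we must halve $\tau$ within $\tilde O(\tau^{-2})$ rounds. Playing $D(\bar x+u)$ for $\tilde O(1/(K\tau^2))$ rounds reveals $Ju$ with small noise in each coordinate. We can therefore afford $\tilde O(K)$ such *probes*. Each one must keep the gap small, although $\|J\|$ may be very large.

**Newton systems:** Linearizing $xy=\mathbf 1$ at $x=y=\mathbf 1$ leads to a system $(I+J)u=p$. The matrix $H=I-J^2$ is block-diagonal, and
$$(I+J)^{-1}=H^{-1/2}(I-J)H^{-1/2}.$$
A Newton step is thus an extragradient step (Korpelevich, 1976) in which each player applies its own preconditioner. Moreover, if $p$ is isotropic, the solution has covariance $H^{-1}$. Each player can therefore refresh its preconditioner from the covariance of its own moves, using $\tilde O(K)$ probes.

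**A long step:** A standard interior-point method would rescale about $\sqrt K$ times while halving $\tau$, and we cannot afford that many preconditioners. We keep the scale fixed and use a splitting scheme in the spirit of Lions and Mercier (1979). A virtual point moves on a shifted hyperbola, close to $(e^\theta,e^{-\theta})$. At each step we measure its mismatch $m$ with $\mathcal M$ and add $\eta m$ to $\theta$.

This multiplicative update, related to the hyperbolic entropy of Ghai et al. (2020), has two benefits. With $\eta\approx1/K$, the effective step sizes of all the coordinates sum to $O(1)$, so noise enters only through its sup-norm. The mismatches also telescope, so their average is small in *every* coordinate after $\tilde O(K)$ steps.

Individual iterates may be far from equilibrium. We shrink them towards the anchor by a factor $M$ before playing them, and undo this by linearity, as in Cai et al. (2025). The players keep the same $M$ by sending each other one bit per step through their policies. Signalling through play was used earlier by Daskalakis et al. (2011) and Boursier and Perchet (2019). Organizing play in phases around the previous solution follows Hait et al. (2026) and Zhang (2026).

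## 5 Main algorithm

Let $C_0$ be a large absolute constant. Phase $k\ge0$ uses
$$\tau=\frac{2^{-k}}K,\qquad \Lambda=\Big\lceil C_0\log\frac{2^kK}{\delta}\Big\rceil,\qquad N=\Big\lceil\frac{4\Lambda^5}{K\tau^2}\Big\rceil,\qquad \eta=\frac1{K\Lambda^3}.$$
We describe the procedures with full vectors. Each player stores and computes only its own block.

**Probe$(u)$, for $u\in\mathcal T$.** Play $D(\bar x+u)$ for $N$ rounds and return the average of $\Pi D\hat F^t/\tau$. A player whose block violates $u\ge-\bar x/2$ *falls back* and uses $0$ for that block. If nobody falls back, the output is $\Pi\bar y+Ju+\xi$ for a centered noise $\xi$.

**Solve$(p,u^{(0)},M)$.** This procedure uses a parameter $\lambda\in(0,1]$ and a block-diagonal operator $P$ on $\mathcal T$. Write $\mathrm{Mult}(u)=M\big(\mathrm{Probe}(\lambda u/M)-\mathrm{Probe}(0)\big)$. For $i=0,\dots,\Lambda-1$, compute
$$z^{(i)}=P\big(p-u^{(i)}-\mathrm{Mult}(u^{(i)})\big),\qquad u^{(i+1)}=u^{(i)}+P\big(z^{(i)}-\mathrm{Mult}(z^{(i)})\big).$$
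Return $u^{(\Lambda)}$.

**Precondition.** Start from $P=I$ and $\lambda=e^{-\Lambda}$. Repeat the following $\Lambda^2$ times, ending with $\lambda=1$.

1. Call $\mathrm{Solve}(\Pi\epsilon,0,\Lambda)$ for $K\Lambda^3$ independent uniform sign vectors $\epsilon$. Each player draws its own block of $\epsilon$.
2. Replace $P$ by the square root of the block-diagonal part of the empirical second-moment matrix of the outputs.
3. Multiply $\lambda$ by $e^{1/\Lambda}$.

**Link.** For an action $i$, let $h^i=e_i-d_i\bar x^{[i]}\in\mathcal T$, where $\bar x^{[i]}$ is the restriction of $\bar x$ to the block of $i$. A *test* of $(i,\rho)$ is the difference $\mathrm{Probe}(\rho h^i)-\mathrm{Probe}(0)$. Only the owner of $i$ moves, and it may instead stay *silent* by using $0$. The opponent's *readings* are the inner products of this difference with $h^{i'}$, for its own actions $i'$.

1. In stage $l=0,\dots,\Lambda$, test every action with $\rho_l=2^{l-\Lambda}K/2$.
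2. A player *detects* at the first stage $l$ in which one of its readings, say for $i'$, exceeds $1/\Lambda$ in absolute value. It stores $(i',\rho_l)$ as its *signal*, and stays silent in stages $l+2$ and later.
3. From then on, a player sends the bit $1$ by testing its signal, and the bit $0$ by staying silent. The opponent decodes $1$ if some reading exceeds $1/(3\Lambda)$ in absolute value.
4. The min-player sends $1$ if it detected before stage $\Lambda$, and $0$ otherwise. The players are *linked* if this bit is $1$.

Define $X(\theta)=e^{\theta}+\frac1{100}$ and $Y(\theta)=e^{-\theta}+\frac1{100}$. We abbreviate $X_j=X(\theta_j)$ and $Y_j=Y(\theta_j)$. We write $\mathrm{avg}$ for the average over the steps $j$ of the phase.

---

**Algorithm 1: Anchored long-step method**

**Input:** confidence $\delta$. **Initialize:** $(d,\bar x)=(\mathbf 1/K,\,Kw^0)$. **For** $k=0,1,\dots$:

1. Run Precondition and Link, then set $q=\mathrm{Probe}(0)$.
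2. **If linked,** set $\theta_0=0$, $u_{-1}=0$ and $M_0=K\Lambda$. For $j=0,\dots,K\Lambda^4-1$:
   - Set $p_j=\Pi(X_j+Y_j-\bar x)-q$ and $u_j=\mathrm{Solve}(p_j,u_{j-1},M_j)$.
   - Set $\hat m_j=\bar x+u_j-X_j$ and $\theta_{j+1}=\theta_j+\eta\hat m_j$.
   - Each player in turn sends whether its block of $\hat m_j$ has sup-norm above $M_j/32$. If either block does, set $M_{j+1}=2M_j$. Otherwise set $M_{j+1}=\max(M_j/2,32)$.

   Then set $x^\circ=\bar x+\mathrm{avg}\,u_j$.
3. **If not linked,** there is a single step $j=0$. Choose $\theta_0$ with $Y_0\in q+DG$ and $DX_0\in W$, and set $x^\circ=X_0$.
4. Play $D\bar x$ until the phase has lasted $5K\Lambda^6N$ rounds.
5. Set $\tilde y=\mathrm{avg}\,Y_j-\frac1{400}+Kd$, and replace $(d,\bar x)$ by $\big(d/(2\tilde y),\ 2\tilde y\,x^\circ\big)$.

---

Step 3 amounts to one scalar equation for each player. Apart from sampling and accumulating observations, a phase needs $\mathrm{poly}(K,\Lambda)$ computation.

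**Theorem 5.1.** *There are absolute constants $C_0$ and $C_1$ with the following property. For every game and every $\delta\in(0,1)$, if both players run Algorithm 1, then with probability at least $1-\delta$,*
$$\mathrm{EG}(w^t)\le C_1\,\frac{K}{\sqrt t}\,\log^9\frac{Kt}{\delta}\qquad\text{for all }t\ge1 .$$

In particular, the gap is below $\varepsilon$ at every round after the first $\tilde O(K^2/\varepsilon^2)$.

## 6 Analysis of the algorithm

This section states the lemmas behind Theorem 5.1. They are proved in Appendices A to D. We fix a phase, condition on its past, and assume that it starts from an anchor.

The letter $C$ denotes absolute constants independent of $C_0$. We write $o(1)$ for quantities that tend to zero as $C_0\to\infty$, uniformly in everything else. For instance, $(1+k+\log(K\Lambda))/\Lambda=o(1)$.

An event is *rare* if its probability is at most $(K\Lambda)^Ce^{-\Lambda/C}$, and "w.h.p." means outside a rare event. A union of polynomially many rare events, in $K\Lambda$, is rare. For large $C_0$, a rare event has probability at most $\delta2^{-k-1}$.

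A probe at $u$ is **safe** if $u\ge-\bar x/2$ and $\mathrm{EG}(D(\bar x+u))\le K\tau\Lambda^3$. Suppose that $u\ge-\bar x/2$, $v\ge-\mathbf 1$ and $\Pi v=Ju$. Property 3.1 then gives
$$\mathrm{EG}(D(\bar x+u))\le\tau\big(16K+\langle u,\bar y\rangle+\langle\bar x,v\rangle\big).\tag{1}$$
In particular, the probe is safe if moreover $\|u\|_1\le5K$ and $\|v\|_\infty\le1$.

Let $\xi_l$ be the output of the $l$-th probe minus its conditional mean. The first lemma uses the boundedness of importance sampling in log-barrier coordinates, which is also central in Fiegel et al. (2026).

**Lemma 6.1.** *Suppose that each vector $a_l$ is determined before probe $l$, and that $\sum_l\|a_l\|^2\le R^2$ for a fixed $R$. Then w.h.p. $|\sum_l\langle a_l,\xi_l\rangle|\le R/\Lambda^2$.*

Write $J_\lambda=\lambda J$ and $H_\lambda=I-J_\lambda^2$. We call $P$ *valid for $\lambda$* if $\|H_\lambda^{1/2}P-I\|\le1/5$.

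**Lemma 6.2.** *Consider a call to Solve with $P$ valid. Let $u^*=(I+J_\lambda)^{-1}p$ and $r^{(i)}=p-(I+J_\lambda)u^{(i)}$. As long as nobody has fallen back, each of the vectors*
$$r^{(i)},\qquad u^{(i)}-u^*,\qquad J_\lambda(u^{(i)}-u^*),\qquad z^{(i)},\qquad J_\lambda z^{(i)}$$
*has the form*
$$Qr^{(0)}+M\sum_lQ_l\xi_l,\qquad\text{with }\ \|Q\|\le2^{1-i}\ \text{ and }\ \sum_l\|Q_l\|^2\le C.\tag{2}$$
*The sum ranges over the earlier probes of this call. The matrices depend only on $J_\lambda$, $P$, $i$ and the vector considered.*

**Lemma 6.3.** *W.h.p., all the probes of Precondition are safe, and its final $P$ is valid for $\lambda=1$.*

Let $b^i_{i'}=\langle h^{i'},Jh^i\rangle$ and $\beta=\max_{i,i'}|b^i_{i'}|$. The next lemma says that either the players can signal, or they barely influence each other.

**Lemma 6.4.** *W.h.p., all the tests of the phase are safe and all bits are decoded correctly. Moreover, if the players are not linked, then $\beta\le10/(K\Lambda)$.*

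Write $q=\Pi\bar y+\xi_0$ and $\hat y=\bar y+\xi_0$. Then $\Pi\hat y=q$, and w.h.p. $\|\xi_0\|_\infty\le\Lambda^{-2}$. Define
$$\Phi(\theta)=\sum_i\big(e^{\theta_i}+e^{-\theta_i}\big),\qquad \psi(\theta)=\langle X(\theta)-\bar x,\ Y(\theta)-\hat y\rangle .$$
We have $\langle\bar x,\hat y\rangle\le17K$ and $\langle X,\hat y\rangle+\langle\bar x,Y\rangle\ge\frac34\Phi$. Expanding the products gives
$$\langle X,Y\rangle=(1+10^{-4})K+\frac{\Phi}{100},\qquad \psi\le20K-\frac\Phi2 .\tag{3}$$

The following lemma is the core of the analysis.

**Lemma 6.5.** *W.h.p., all the probes of step 2 are safe. Whether or not the players are linked, there is then a $y^\circ$ with $(x^\circ,y^\circ)\in\mathcal M$ such that*
$$\|x^\circ-\mathrm{avg}\,X_j\|_\infty=o(1),\qquad\|y^\circ-\mathrm{avg}\,Y_j\|_\infty=o(1),\qquad\mathrm{avg}\,\psi(\theta_j)\ge-o(1)K .$$

**Lemma 6.6.** *Under the conclusion of Lemma 6.5, step 5 produces an anchor at level $\tau/2$.*

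## 7 Optimality of the rate

**Theorem 7.1.** *There are constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $A=B=2n$ and $T\ge n^{80}$. For every pair of uncoupled algorithms, even with a shared seed, there is a game with Bernoulli losses in which, with probability greater than $1/2$,*
$$\mathrm{EG}(w^t)>\frac{c\,n}{\sqrt{t\log n}}\qquad\text{for some }t\in[Tn^{-22},\,T].$$

Taking $T=n^{80}$ rules out any anytime guarantee of the form $K^{1-\alpha}\,\mathrm{polylog}(Kt)/\sqrt t$ with $\alpha>0$. The rate of Theorem 5.1 is therefore minimax optimal up to logarithmic factors.

The hard games encode a random linear system. Near equilibrium, a round reveals only about $\mathrm{EG}(w^t)^2$ units of information to the players. A faster rate would let them solve the system with too little information, contradicting the next lemma.

**Lemma 7.2.** *There is a constant $c_1>0$ such that the following holds for large $n$. Let $Z\in\mathbb R^{n\times n}$ have independent standard Gaussian entries. A randomized procedure adaptively chooses finitely many affine functions $f_t$ and observes each $f_t(Z)$ with independent standard Gaussian noise. It then outputs $z$ with $\|z\|\le n^2$. The event*
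$$\sum_tf_t(Z)^2\le c_1n^2\qquad\text{and}\qquad\|Zz-e_1\|_\infty\le n^{-7}$$
*has probability less than $1/3$.*

Related lower bounds for linear systems are known for matrix-vector queries (Braverman et al., 2020) and over finite fields (Childs et al., 2021). Our proof goes through the sign of the determinant, whose matrix-vector complexity is studied by Childs (2026). Appendix E proves both statements.

## 8 Conclusion

The optimal anytime last-iterate guarantee for uncoupled bandit learning is $K/\sqrt t$, up to logarithmic factors. It has the same exponent in $t$ as average-iterate convergence and as learning with observed actions. It is larger than both by a factor $\sqrt K$.

Several questions remain:

- Algorithm 1 relies on synchronized phases and signals $\tilde O(K)$ bits per phase. Its logarithmic factors are also large. Can a simple mirror-descent rule attain the same rate?
- Theorem 7.1 concerns square games and long horizons. What is the optimal rate when $A\ll B$, or when $t$ is a small power of $K$?
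- What is the optimal dependence on the size of the tree in extensive-form games?

## Appendix A. Proof - Probes and linear systems

**Proof of Lemma 6.1.** Because of the fallback rule, every played profile satisfies $w\ge d/2$. Fix $a$ with $\|a\|\le R$. In a single round, the variable $\zeta=\langle\Pi a,D\hat F^t\rangle/\tau$ is a sum of two terms, one for each player. Hence
$$|\zeta|\le\frac{4\|a\|}\tau,\qquad \mathbb E\,\zeta^2\le\frac2{\tau^2}\sum_i\frac{(\Pi a)_i^2d_i^2}{w_i}\le\frac{4\|a\|^2}{K\tau^2}.$$

Let $\kappa=\Lambda^3/(2R)$. Since $K\tau\le1$, we have $\kappa|\zeta|/N\le1$. Applying $e^x\le1+x+x^2$ in each of the $N$ rounds gives, conditionally on the past,
$$\mathbb E\,e^{\pm\kappa\langle a_l,\xi_l\rangle}\le e^{\kappa^2\|a_l\|^2/\Lambda^5}.$$
By Markov's inequality, the failure probability is at most $2\exp(\kappa^2R^2/\Lambda^5-\kappa R/\Lambda^2)=2e^{-\Lambda/4}$. ∎

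**Proof of Lemma 6.2.** We drop the index $\lambda$. The matrix $U=(I+J)H^{-1/2}$ is orthogonal, and
$$(I+J)P(I-J)P=U(H^{1/2}P)U^\top(H^{1/2}P).$$
Thus $E=I-(I+J)P(I-J)P$ satisfies $\|E\|\le(6/5)^2-1\le1/2$.

Let $M\zeta_i$ and $M\zeta_i'$ be the errors of the two calls to Mult in iteration $i$. Each of $\zeta_i,\zeta_i'$ is a difference of two probe noises. Substitution gives
$$z^{(i)}=P(r^{(i)}-M\zeta_i),\qquad r^{(i+1)}=Er^{(i)}+M(I-E)\zeta_i+M(I+J)P\zeta_i' .$$

For all $u\in\mathcal T$, we have $\|(I+J)u\|^2=\|H^{1/2}u\|^2=\|u\|^2+\|Ju\|^2$. Hence $P$, $JP$ and $(I+J)P$ have norm at most $6/5$, while $(I+J)^{-1}$ and $J(I+J)^{-1}$ have norm at most $1$. Unrolling the recursion and using $u^{(i)}-u^*=-(I+J)^{-1}r^{(i)}$ proves (2). ∎

We also need a relative perturbation bound for square roots, of the kind studied by Mathias (1997).

**Lemma A.1.** *If $H\succeq I$ and $(1-\kappa)H\preceq\hat H\preceq(1+\kappa)H$ with $\kappa\le1/2$, then $\|H^{1/2}\hat H^{-1/2}-I\|\le C\kappa(1+\log\|H\|)$.*

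**Proof.** The formula $H^{-1/2}=\frac2\pi\int_0^\infty(H+s^2)^{-1}ds$ and the resolvent identity give
$$H^{1/2}\hat H^{-1/2}-I=\frac2\pi\int_0^\infty\big[H(H+s^2)^{-1}\big]\big[H^{-1/2}(H-\hat H)\hat H^{-1/2}\big]\big[\hat H^{1/2}(\hat H+s^2)^{-1}\big]ds .$$
The three factors have norms at most $\min(1,\|H\|/s^2)$, $2\kappa$ and $\min(2,1/s)$. Integrating their product gives the bound. ∎

**Proof of Lemma 6.3.** Initially $\|J_\lambda\|\le2^ke^{-\Lambda}=o(1)$, so $P=I$ is valid. We show that one repetition is safe and preserves validity.

*Safety.* In one call, $r^{(0)}=p=\Pi\epsilon$ and $M=\Lambda$. By (2), each coordinate of $u^{(i)}$, $J_\lambda u^{(i)}$, $z^{(i)}$ and $J_\lambda z^{(i)}$ equals $\langle a,\epsilon\rangle$ plus a noise sum, for a fixed $a$ with $\|a\|\le3$. W.h.p. the first term is at most $\Lambda/4$ in absolute value, by Hoeffding's inequality. The second is at most $C/\Lambda$, by Lemma 6.1.

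Each probed vector and its image under $J$ thus have sup-norm at most $1/2$. By induction over the probes, nobody falls back, and (1) gives safety.

*Accuracy.* Let $r=r^{(\Lambda)}$. For each fixed unit vector $a$, (2) gives $|\langle a,r\rangle|\le C/\Lambda$ w.h.p. In particular, $\|r\|^2\le CK/\Lambda^2$ w.h.p. Let $\tilde r$ equal $r$ when this last bound holds, and $0$ otherwise. Then $\mathbb E\,\tilde r\tilde r^\top\preceq(C/\Lambda^2)I$.

We use the following case of the matrix Bernstein inequality (Tropp, 2012). Take $n'$ i.i.d. vectors in dimension at most $K$, with squared norm at most $K$ and second moment at most $I$. For $s\le1$, their empirical second moment is within $s$ of its mean in operator norm, except with probability $2Ke^{-n's^2/(3K)}$.

The calls of one repetition are i.i.d. given its past. Apply the inequality to $p$ and to $\Lambda\tilde r/C$, with $n'=K\Lambda^3$ and $s=1/\Lambda$. W.h.p., the empirical second moment of $p-r$ then lies between $(1-C/\Lambda)I$ and $(1+C/\Lambda)I$ on $\mathcal T$.

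The outputs are $(I+J_\lambda)^{-1}(p-r)$, so their empirical second moment lies between $(1-C/\Lambda)H_\lambda^{-1}$ and $(1+C/\Lambda)H_\lambda^{-1}$. Since $H_\lambda$ is block-diagonal, the same bounds hold for the new $P^2$.

Finally, $H_\lambda\preceq H_{\lambda'}\preceq e^{2/\Lambda}H_\lambda$ for $\lambda'=e^{1/\Lambda}\lambda$. Lemma A.1 with $\hat H=P^{-2}$ gives
$$\|H_{\lambda'}^{1/2}P-I\|\le C(1+k)/\Lambda=o(1).\qquad∎$$

## Appendix B. Proof - Link

**Proof of Lemma 6.4.** Skew-symmetry gives $b^i_{i'}=-b^{i'}_i$, and this number is zero when $i$ and $i'$ belong to the same player. The definition of $h^{i'}$ gives $b^i-Jh^i\in DG$, that is,
$$\Pi b^i=Jh^i.\tag{4}$$
We have $\|h^i\|_1\le9$, so $\beta\le81\cdot2^k$. For $\rho\le K/2$ we also have $\rho h^i\ge-\bar x/2$. By (1) with $v=\rho b^i$, such a test is safe whenever $\rho\beta\le1$.

Put $\varepsilon=1/\Lambda$. By Lemma 6.1, w.h.p. every reading is within $\varepsilon/4$ of its mean. That mean is $\rho b^i_{i'}$, or $0$ if the owner is silent.

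If nobody detects, then $\rho_\Lambda\beta\le5\varepsilon/4$ and all tests are safe. Otherwise, let $l$ be the first stage with a detection. Since $\rho_0\beta=o(\varepsilon)$, we have $l\ge1$, and
$$\rho_{l-1}\beta\le\tfrac54\varepsilon,\qquad\rho_l\beta\ge\tfrac34\varepsilon .$$
If stage $l+1$ exists, both players move in it. By antisymmetry, each has a reading of size at least $\rho_{l+1}\beta-\varepsilon/4>\varepsilon$, so both have detected by then. Nobody moves after stage $l+2$. Hence every amplitude used satisfies $\rho\beta\le10\varepsilon\le1$.

A stored signal $(i',\rho)$ satisfies $\rho\max_i|b^{i'}_i|\ge3\varepsilon/4$, again by antisymmetry. Sending it produces a reading of size at least $\varepsilon/2$, whereas silence produces readings of size at most $\varepsilon/4$. All bits are thus decoded correctly.

If the players are linked, then $l\le\Lambda-1$, so both have a signal. If they are not, nobody detected by stage $\Lambda-2$, since the min-player would otherwise have detected by stage $\Lambda-1$. Therefore $K\beta/8=\rho_{\Lambda-2}\beta\le5\varepsilon/4$. ∎

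## Appendix C. Proof - Recursive bound

This appendix proves Lemma 6.5. We work on the events of Lemmas 6.3 and 6.4.

### C.1 Linked players

Define
$$u_j^*=(I+J)^{-1}p_j,\qquad m_j=\bar x+u_j^*-X_j,\qquad v_j^*=Y_j-m_j-\hat y,\qquad\Delta_j=u_j-u_j^* .$$
Then $\hat m_j=m_j+\Delta_j$ and $\Pi v_j^*=p_j-u_j^*=Ju_j^*$. We use the potential
$$V(\theta)=\Phi(\theta)-\langle\bar x-\hat y,\theta\rangle,\qquad\nabla V=X-Y-\bar x+\hat y .$$
A subscript $j$ on $\Phi$, $\psi$, $V$ or $\nabla V$ denotes the value at $\theta_j$. Expanding $\langle u_j^*,v_j^*\rangle=0$ gives the key identity
$$\langle\nabla V_j,m_j\rangle=\psi_j-\|m_j\|^2.\tag{5}$$
Since $\|\bar x-\hat y\|_1\le11K$ and $\|\theta\|_\infty\le\log\Phi$, we also have
$$\|\nabla V\|_1\le\Phi+11K,\qquad V\ge\Phi-11K\log\Phi\ge\frac\Phi2-11K\log(22K).\tag{6}$$

We prove by induction that w.h.p., for all $j$,
$$\Phi_j\le K\Lambda^2,\qquad\|m_j\|_\infty\le\frac{M_j}8,\qquad\sum_{i\le j}M_i^2\le K^2\Lambda^5.\tag{7}$$
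This holds for $j=0$, because $\|p_0\|$ and $\|m_0\|$ are at most $CK=CM_0/\Lambda$. Assume that (7) holds up to $j$, and that the four steps below have been established for all earlier indices.

**Step 1: the solver is accurate.** We claim that in call $j$, all the vectors listed in Lemma 6.2 have sup-norm at most $M_j/100$.

For $j=0$, the initial residual is $p_0$, which has norm at most $CM_0/\Lambda$. For $j\ge1$, it equals $p_j-p_{j-1}$ plus the final residual of call $j-1$. It is therefore a sum of three terms:

- the vector $p_j-p_{j-1}$, of norm at most $2M_{j-1}/\Lambda$ by (8) below;
- the first term of (2) for call $j-1$, of norm at most $2^{1-\Lambda}\sqrt K\,M_{j-1}$;
- the noise sum of (2) for call $j-1$.

Insert this decomposition into (2) for call $j$, and recall that $M_{j-1}\le2M_j$. Each coordinate of each listed vector is then at most $CM_j/\Lambda$, plus $M_{j-1}$ times one noise sum and $M_j$ times another. The coefficients of these sums depend only on $J$, $P$ and the indices, and their squared norms add up to at most $C$. By Lemma 6.1, both sums are at most $C/\Lambda^2$ w.h.p.

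This proves the claim up to the first fallback. Step 2 shows, probe by probe, that there is none.

**Step 2: the probes are safe.** Probes at $z^{(i)}/M_j$ are safe by Step 1 and (1). The other nonzero probes of Solve are at $u/M_j$, where
$$u=X_j-\bar x+m_j+\Delta,\qquad\|\Delta\|_\infty,\ \|J\Delta\|_\infty\le M_j/100 .$$
Take $v=Y_j-\hat y-m_j+J\Delta$, so that $\Pi v=Ju$. Since $X_j,Y_j\ge0$ and $M_j\ge32$, (7) gives $u/M_j\ge-\bar x/2$ and $v/M_j\ge-\mathbf 1$. Moreover,
$$\langle u,\bar y\rangle+\langle\bar x,v\rangle\le2\|X_j\|_1+\langle\bar x,Y_j\rangle+CKM_j .$$

The definition of $\psi$ gives $\langle\bar x,Y_j\rangle\le\langle X_j,Y_j\rangle+\langle\bar x,\hat y\rangle-\psi_j$. Equations (5) to (7) give $-\psi_j\le\|\nabla V_j\|_1\|m_j\|_\infty\le K\Lambda^2M_j$. The right-hand side of the last display is thus at most $CK\Lambda^2M_j$. By (1), the gap is at most $CK\tau\Lambda^2$, so the probe is safe.

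**Step 3: the factor $M_j$ tracks the mismatch.** We have $\|\hat m_j\|_\infty\le M_j$, and $\eta M_j\le\Lambda^{-1/2}$ by (7). Hence
$$\|X_{j+1}-X_j\|_1+\|Y_{j+1}-Y_j\|_1\le2\eta M_j\Phi_j\le2M_j/\Lambda .$$
It follows that
$$\|p_{j+1}-p_j\|\le2M_j/\Lambda,\qquad\|m_{j+1}-m_j\|\le4M_j/\Lambda\le M_j/100 .\tag{8}$$

If $M_j$ is doubled, then $\|m_{j+1}\|_\infty\le M_{j+1}/8$ follows from (7) and (8). In that case we also have $\|m_j\|_\infty\ge(\frac1{32}-\frac1{100})M_j\ge M_j/50$. If it is not doubled, then $\|m_{j+1}\|_\infty\le(\frac1{32}+\frac2{100})M_j\le M_{j+1}/8$. This proves the second part of (7) at $j+1$.

In both cases, $M_{j+1}^2\le M_j^2/4+32^2+10^4\|m_j\|^2$. Summing these inequalities gives
$$\sum_{i\le j+1}M_i^2\le C\Big(K^2\Lambda^2+K\Lambda^4+\sum_{i\le j}\|m_i\|^2\Big).\tag{9}$$

**Step 4: the potential absorbs the noise.** For $i\le j$, the bound $e^x\le1+x+x^2$, together with (5) and (7), gives
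$$V_{i+1}\le V_i+\eta\langle\nabla V_i,\hat m_i\rangle+\eta^2M_i^2\Phi_i\le V_i+\eta\Big(\psi_i-\|m_i\|^2+\langle\nabla V_i,\Delta_i\rangle+\frac{M_i^2}\Lambda\Big).$$

To bound $\eta\sum_{i\le j}\langle\nabla V_i,\Delta_i\rangle$, decompose each $\Delta_i$ using (2). The first terms have norm at most $2^{1-\Lambda}\sqrt K\,M_i$ and contribute $o(1)$ in total. The noise terms have predictable coefficients $M_iQ_l^\top\nabla V_i$, which we set to zero once (7) fails. Their squared norms add up to at most $C(K\Lambda^2)^2K^2\Lambda^5$. By Lemma 6.1, their contribution is w.h.p. at most $C\eta K^2\Lambda^{5/2}\le K$.

By (9), we also have $\frac\eta\Lambda\sum_{i\le j}M_i^2\le CK+\frac\eta2\sum_{i\le j}\|m_i\|^2$. Since $V_0=2K$, we obtain
$$V_{j+1}+\frac\eta2\sum_{i\le j}\|m_i\|^2\le CK+\eta\sum_{i\le j}\psi_i .\tag{10}$$

By (3), the right-hand side is at most $CK\Lambda$. With (6), this gives $\Phi_{j+1}\le CK\Lambda$ and $\sum_{i\le j}\|m_i\|^2\le CK^2\Lambda^4$. Together with (9), these bounds prove the remaining parts of (7) at $j+1$.

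**The averages.** The number of steps times $\eta$ equals $\Lambda$. At the last step, (10) and (6) therefore give
$$\mathrm{avg}\,\psi_j\ge-\frac{CK+11K\log(22K)}\Lambda=-o(1)K .$$
The updates of $\theta$ telescope, so
$$\|x^\circ-\mathrm{avg}\,X_j\|_\infty=\|\mathrm{avg}\,\hat m_j\|_\infty=\frac{\|\theta_{K\Lambda^4}\|_\infty}\Lambda\le\frac{\log(K\Lambda^2)}\Lambda=o(1).$$

By (2), (7) and Lemma 6.1, w.h.p. both $\mathrm{avg}\,\Delta_j$ and $\mathrm{avg}\,J\Delta_j$ have sup-norm $o(1)$. The same then holds for $\mathrm{avg}\,m_j$. Set
$$y^\circ=\mathrm{avg}\,(Y_j-m_j+J\Delta_j)-\xi_0 .$$
This vector is within $o(1)$ of $\mathrm{avg}\,Y_j$ in sup-norm. It satisfies $\Pi(y^\circ-\bar y)=J\,\mathrm{avg}\,u_j$, so $(x^\circ,y^\circ)\in\mathcal M$.

### C.2 Players that are not linked

On each block, step 3 takes $Y_0=q+gd$ for a scalar $g$ such that $Y_0>\frac1{100}$. This determines $X_0=\frac1{100}+1/(Y_0-\frac1{100})$. As $g$ increases, the sum of $dX_0$ over the block decreases continuously from $+\infty$ to a limit below $1$. Hence $\theta_0$ exists and is unique.

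We have $X_0-\bar x\in\mathcal T$ and $Y_0-\hat y\in\mathcal T^\perp$, so $\psi(\theta_0)=0$. By (3), $\|X_0\|_1\le41K$. Moreover, $X_0-\bar x=\sum_i(X_0)_ih^i$. Set
$$y^\circ=Y_0-\xi_0+\sum_i(X_0)_i\,b^i .$$
By (4), $(x^\circ,y^\circ)\in\mathcal M$. By Lemma 6.4, $\|y^\circ-Y_0\|_\infty\le\Lambda^{-2}+41K\beta=o(1)$. This completes the proof of Lemma 6.5. ∎

## Appendix D. Proof - Final bound

**Proof of Lemma 6.6.** By (3), $\mathrm{avg}\,\Phi(\theta_j)\le41K$. Property 3.1, Lemma 6.5 and (3) give
$$\begin{aligned}\langle x^\circ,y^\circ\rangle&=\langle x^\circ,\bar y\rangle+\langle\bar x,y^\circ\rangle-\langle\bar x,\bar y\rangle\\&\le\mathrm{avg}\big(\langle X_j,\hat y\rangle+\langle\bar x,Y_j\rangle-\langle\bar x,\hat y\rangle\big)+o(1)K\\&=\mathrm{avg}\big(\langle X_j,Y_j\rangle-\psi(\theta_j)\big)+o(1)K\ \le\ 2K .\end{aligned}$$

Let $y'=y^\circ+Kd$. Since $d\in DG$, we have $(x^\circ,y')\in\mathcal M$. Since $\langle x^\circ,d\rangle=2$, we have $\langle x^\circ,y'\rangle\le4K$. For large $C_0$, the two sup-norm errors in Lemma 6.5 are at most $\frac1{400}$. As $\tilde y\ge\frac3{400}$, this gives $\tilde y\le y'\le2\tilde y$.

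At level $\tau/2$ and scale $d'=d/(2\tilde y)$, the same profile and slack have coordinates $(2\tilde yx^\circ,\ y'/\tilde y)$. We check the conditions of Definition 3.2:

- $d'\le1/K$, because $\tilde y\ge Kd$;
- $y'/\tilde y\in[1,2]^K$;
- $2\tilde yx^\circ\ge2\,\mathrm{avg}(e^{-\theta_j})\,\mathrm{avg}(e^{\theta_j})\ge\mathbf 1$, by the Cauchy-Schwarz inequality;
- $\|2\tilde yx^\circ\|_1\le2\langle x^\circ,y'\rangle\le8K$. ∎

**Proof of Theorem 5.1.** Precondition uses $4K\Lambda^6$ probes, and the other procedures use at most $CK\Lambda^5$. They therefore fit in the length prescribed by step 4.

Fix $C_0$ large enough that each phase fails with conditional probability at most $\delta2^{-k-1}$. By Lemmas 6.3 to 6.6, with probability at least $1-\delta$, every phase starts from an anchor and every round of it has gap at most $K\tau\Lambda^3$.

Phase $k$ lasts between $\tau^{-2}$ and $25\Lambda^{11}\tau^{-2}$ rounds. If round $t$ belongs to phase $k$, summing the phase lengths gives $t\le34\Lambda^{11}\tau^{-2}$. Hence
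$$\mathrm{EG}(w^t)\le6K\Lambda^{17/2}/\sqrt t .$$
Finally, $t\ge4^{k-1}$, so $\Lambda\le CC_0\log(Kt/\delta)$. ∎

## Appendix E. Proof - Lower bound

In this appendix, $o(1)$ refers to $n\to\infty$. We use four known facts.

- **(F1)** A standard Gaussian $n\times n$ matrix satisfies $\mathbb P(\sigma_{\min}(Z)\le x)\le Cx\sqrt n$ (Edelman, 1988).
- **(F2)** We have $\mathbb E(\det Z)^2=n!$, and $|\det Z|\ge\sqrt{n!}/n$ with probability $1-o(1)$. The second claim follows from the convergence of $\big(\log|\det Z|-\frac12\log(n-1)!\big)/\sqrt{\frac12\log n}$ to a standard Gaussian (Nguyen and Vu, 2014).
- **(F3)** Under a Gaussian law with covariance at most $I$, the $s$-neighbourhood of a set of measure $\Psi(x)$ has measure at least $\Psi(x+s)$. Here $\Psi$ is the standard normal distribution function (Borell, 1975).
- **(F4)** Let two parties hold $\alpha,\alpha'\in\{\pm1\}^T$, where the pairs $(\alpha_t,\alpha'_t)$ are i.i.d. with uniform marginals and correlation $\rho\ge0$. The acceptance probability of a deterministic protocol that communicates at most $m$ bits differs from its value at $\rho=0$ by at most $C\rho\sqrt m$ (Girish et al., 2023, Theorem 1.5; see also Hadar et al., 2019).

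### E.1 Proof of Lemma 7.2

Suppose that the event has probability at least $1/3$. Let $\pi_0$ be the prior law of $Z$. Let $\pi$ be its posterior given the transcript, which consists of the observations $O_t$ and the internal randomness. Since the measurements are affine with Gaussian noise, $\pi=\mathcal N(\hat Z,\Sigma)$ with $\Sigma\preceq I$.

We have $d\pi/d\pi_0=\mathcal L/\bar{\mathcal L}$, where
$$\mathcal L(Z)=\exp\sum_t\big(f_t(Z)O_t-\tfrac12f_t(Z)^2\big),\qquad\bar{\mathcal L}=\int\mathcal L\,d\pi_0 .$$
Under the joint law of $Z$ and the transcript, both $1/\bar{\mathcal L}$ and $\mathcal L(Z)e^{-\sum_tf_t(Z)^2}$ have mean $1$. Both are thus at most $n$ with probability $1-o(1)$. With (F2), the event
$$\mathcal G=\Big\{\tfrac{d\pi}{d\pi_0}(Z)\le e^{2c_1n^2},\quad\|Zz-e_1\|_\infty\le n^{-7},\quad|\det Z|\ge\sqrt{n!}/n\Big\}$$
has probability at least $1/3-o(1)$.

Call a transcript *good* if $\pi(\mathcal G)\ge1/10$ and $\mathbb E_\pi(\det Z)^2\le n\cdot n!$. By Markov's inequality, good transcripts have probability at least $1/5$. Fix one.

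**The posterior is close to the prior in most directions.** The first condition in $\mathcal G$ gives $\int\sqrt{d\pi\,d\pi_0}\ge e^{-c_1n^2}/10$. If $\lambda_i$ are the eigenvalues of $\Sigma$, this integral equals
$$e^{-\frac14\langle\hat Z,(I+\Sigma)^{-1}\hat Z\rangle}\prod_i\Big(\frac{4\lambda_i}{(1+\lambda_i)^2}\Big)^{1/4}\le\exp\Big(-\frac{\|\hat Z\|_F^2}8-\frac1{16}\sum_i(1-\lambda_i)^2\Big).$$
For small enough $c_1$, the Cauchy-Schwarz inequality then gives
$$\|\hat Z\|_F^2+\mathrm{tr}(I-\Sigma)\le\frac{n^2}{8e}.\tag{11}$$

**The sign of the determinant is undecided.** Take independent matrices $Z_1,Z_2\sim\mathcal N(0,\Sigma)$ and $Z_3\sim\mathcal N(0,I-\Sigma)$. We compute $\mathbb E\det(\hat Z+Z_1+\mathrm iZ_2+\mathrm iZ_3)$ in two ways.

The matrix $Z_2+Z_3$ has independent centered entries, so by multilinearity it can be removed. Alternatively, the law of $Z_1+\mathrm iZ_2$ is invariant under multiplication by unit complex numbers. Every non-constant monomial in its entries thus has mean zero, so this matrix can be removed instead. Hence
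$$\mathbb E_\pi\det Z=\mathbb E\det(\hat Z+\mathrm iZ_3).$$

Let $\chi=\|\hat Z\|_F^2+\|Z_3\|_F^2$ and $s=2e/n$. The AM-GM inequality for the singular values gives
$$|\det(\hat Z+\mathrm iZ_3)|\le(\chi/n)^{n/2}\le(2es)^{-n/2}e^{s\chi}.$$
Since $s\le1/4$, (11) gives $\mathbb E\,e^{s\chi}\le e^{2s\,\mathbb E\chi}\le e^{n/2}$. Therefore
$$|\mathbb E_\pi\det Z|\le\big(n/(4e)\big)^{n/2}\le2^{-n}\sqrt{n!}.$$

On the other hand, $\mathbb E_\pi|\det Z|\ge\sqrt{n!}/(10n)$. The positive and negative parts of $\det Z$ thus both have mean at least $\sqrt{n!}/(30n)$. By the Cauchy-Schwarz inequality, each sign has $\pi$-probability at least $1/(900n^3)$.

**Nearly singular matrices are too likely.** Apply (F3), with radius $n^{-7}$, to the set of matrices having the less likely sign. Its neighbourhood has additional measure at least $n^{-10}/C$. Every added matrix is within $n^{-7}$ of a singular one, so
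$$\pi\big(\sigma_{\min}(Z)\le n^{-7}\big)\ge n^{-10}/C .$$

Under $\pi$, each coordinate of $Zz-e_1$ is Gaussian and lies in $[-n^{-7},n^{-7}]$ with probability at least $1/10$. Its mean and standard deviation are thus $O(n^{-7})$. Hence $\|Zz-e_1\|\le n^{-5}$, except with $\pi$-probability at most $e^{-n}$.

Let $u$ be a unit left singular vector for $\sigma_{\min}(Z)$. When both bounds hold,
$$|u_1|\le\sigma_{\min}(Z)\|z\|+\|Zz-e_1\|\le2n^{-5}.$$
Averaging over good transcripts gives
$$\pi_0\big(\sigma_{\min}(Z)\le n^{-7},\ |u_1|\le2n^{-5}\big)\ge n^{-10}/C .$$

Under $\pi_0$, however, $u$ is uniform on the sphere up to sign, and independent of the singular values. By (F1), this probability is at most $Cn^{-13/2}\,n^{-9/2}=Cn^{-11}$. This is a contradiction for large $n$. ∎

### E.2 Proof of Theorem 7.1

**The games.** Index the actions of each player by $\{\pm1\}\times[n]$. Let $\gamma=n^{11}/\sqrt T\le n^{-29}$, and set
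$$U_{(\sigma,i),(\sigma',j)}=n^{-3}\sigma\big(\sigma'n^2Z_{ij}-\mathbb 1\{i=1\}\big).$$
Call $Z$ *regular* if $\max_{i,j}|Z_{ij}|\le n/2$ and $\|Z^{-1}e_1\|_1\le n^2/2$. By (F1), a standard Gaussian $Z$ is regular with probability $1-o(1)$. For regular $Z$, we have $|U_{ab}|\le1$, and we use Bernoulli losses with mean $(1+\gamma U_{ab})/2$. We recode the losses as $\ell\in\{\pm1\}$.

For a profile $(\mu,\nu)$, let $p_i=\mu_{(+,i)}-\mu_{(-,i)}$ and $z_j=n^2(\nu_{(+,j)}-\nu_{(-,j)})$. Then $\mathrm{EG}=E_1(\mu)+E_2(\nu)$, where
$$E_1=\frac\gamma{2n^3}\big(n^2\|Z^\top p\|_\infty-p_1\big),\qquad E_2=\frac\gamma{2n^3}\|Zz-e_1\|_\infty .$$
Regularity gives $|p_1|\le\frac{n^2}2\|Z^\top p\|_\infty$, so both terms are non-negative. It also shows that
$$g_{ab}:=\gamma\big((U\nu)_a+(U^\top\mu)_b-\mu^\top U\nu\big)\quad\text{satisfies}\quad|g_{ab}|\le\min\big(3\gamma,\ 6E_1+4E_2\big).\tag{12}$$

Let $\mathcal S$ be the event that $E_1(\mu^t)$ and $E_2(\nu^t)$ are at most $cn/\sqrt{t\log n}$ for all $t\in[Tn^{-22},T]$. If the theorem fails, then $\mathbb P(\mathcal S)\ge1/2$ for every regular $Z$.

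**Removing the interaction between the actions.** In the real process, $(a,b,\ell)$ has conditional law $\frac12\mu_a\nu_b(1+\gamma\ell U_{ab})$. Define the *additive* process by the law $\frac12\mu_a\nu_b(1+\ell g_{ab})$. We claim that the probability of $\mathcal S$ differs by $o(1)$ between the two.

Consider two parties who know $Z$ and hold $\alpha,\alpha'$ as in (F4). Each runs the algorithm of one player. They generate round $t$ as follows, using public randomness.

- With probability $3\gamma$, they announce independent samples $a,a'\sim\mu$ and $b,b'\sim\nu$. They then publicly draw a sign $\ell$ with mean $(U_{ab'}+U_{a'b}-U_{a'b'})/3$.
- Otherwise, they publicly draw a uniform action pair $(a',b')$, a uniform sign $\ell$, and a sign $\varsigma$ with mean $U_{a'b'}$. Without communicating, they draw $a$ and $b$ from the distributions
$$\mu_a\big(1+\ell\varsigma\alpha_t(\mathbb 1\{a=a'\}-\mu_{a'})\big)\qquad\text{and}\qquad\nu_b\big(1+\alpha'_t(\mathbb 1\{b=b'\}-\nu_{b'})\big).$$

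The resulting conditional law of $(a,b,\ell)$ is
$$\tfrac12\mu_a\nu_b\Big(1+\ell g_{ab}+\frac{(1-3\gamma)\rho}{4n^2}\,\ell\,\big(U_{ab}-g_{ab}/\gamma\big)\Big).$$
This is the additive process for $\rho=0$, and the real process for $\rho=4n^2\gamma/(1-3\gamma)$.

Each party can check its own half of $\mathcal S$, so two more bits decide this event. Now fix all the randomness except $(\alpha,\alpha')$. The protocol becomes deterministic, and its length is fixed. The mean of this length is at most $C\gamma T\log n$. By (F4) and Jensen's inequality, the two probabilities differ by at most
$$Cn^2\gamma\sqrt{\gamma T\log n}=Cn^{13}\sqrt{\gamma\log n}=o(1).$$

**Passing to Gaussian measurements.** Define a third process. Draw $(a^t,b^t)\sim\mu^t\otimes\nu^t$, observe $f_t(Z)=\sqrt{\pi/2}\,g_{a^tb^t}$ with standard Gaussian noise, and give the players the sign of this observation. That sign has mean within $|g_{a^tb^t}|^3$ of $g_{a^tb^t}$. For regular $Z$, the law of play is therefore within $27\gamma^3T=o(1)$ of the additive process in total variation.

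This third process is defined for every $Z$, and each $f_t$ is an affine function chosen from the past transcript. With the output $z$ read from $\nu^T$, it is a procedure of the form considered in Lemma 7.2.

With probability at least $1/2-o(1)$, the matrix $Z$ is regular and $\mathcal S$ occurs. On this event, (12) gives
$$\sum_tf_t(Z)^2\le C\gamma^2Tn^{-22}+C\sum_{Tn^{-22}\le t\le T}\frac{c^2n^2}{t\log n}\le C+Cc^2n^2 .$$
The bound on $E_2(\nu^T)$ gives $\|Zz-e_1\|_\infty\le2cn^{-7}$. For small $c$ and large $n$, this contradicts Lemma 7.2. ∎
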